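\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nrem}[thm]{Notational Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bff}{{\boldsymbol f}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\title{Overshoot of the largest eigenvalues of spiked Wigner matrices\\
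under monotone and H\"older transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the matrices obtained by applying every function in a given class entrywise to one spiked Wigner matrix. For a fixed function in the subcritical regime, the largest eigenvalue is known to lie within $N^{-2/3+\epsilon}$ of the spectral edge. We determine, up to constant factors, how far it can be raised by choosing the function after seeing the matrix. The answer is $N^{-4/7}$ for monotone functions and for Lipschitz functions. For a H\"older ball of exponent $\alpha$, it is $N^{-4\alpha/(6\alpha+1)}$ if $\alpha>1/2$ and $N^{1/2-2\alpha}$ if $\alpha<1/2$, and the last rate holds at every signal-to-noise ratio. The main step is a sub-Gaussian bound for the increments of the largest eigenvalue as a function of the transformation.
\end{abstract}

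\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) looks for a signal in a data matrix by examining its largest eigenvalue. A basic model for this procedure is the \emph{spiked Wigner matrix}
\[
M=W+\sqrt{\lambda}\,\bx\bx^T ,
\]
in which $W$ is an $N\times N$ symmetric noise matrix, $\bx$ is a unit vector, and $\lambda$ is the signal-to-noise ratio (SNR). The largest eigenvalue $\mu_1(M)$ converges to $\rho(\sqrt\lambda)$, where
\[
\rho(\vartheta):=\vartheta+\vartheta^{-1}\quad(\vartheta>1),\qquad \rho(\vartheta):=2\quad(\vartheta\le1).
\]
This is an instance of the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{bbp}.

For non-Gaussian noise it pays to pass the entries through a function first \cite{lkz,perry}. Let $Z$ be distributed as $\sqrt N W_{12}$, let $f(Z)$ have mean $0$ and variance $1$, and set
\begin{equation}\label{eq:Mf}
(M_f)_{ij}:=N^{-1/2}f(\sqrt N M_{ij}).
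\end{equation}
Then $\mu_1(M_f)\to\rho(\vartheta_f)$, where $\vartheta_f=\sqrt\lambda\,\E[f'(Z)]$ is the square root of the effective SNR. Lee and Lee \cite{leelee} proved that the fluctuation is Gaussian of order $N^{-1/2}$ above the transition and Tracy--Widom of order $N^{-2/3}$ below it. They also proved rigidity: with overwhelming probability, the deviation exceeds these scales by at most a factor $N^\epsilon$.

These results concern a function that is fixed in advance. Suppose instead that an analyst tries all increasing transformations, or all sufficiently regular ones, and keeps the one that gives the most striking eigenvalue. How much can be gained in this way from the noise alone? For a class $\cF$ of functions, the quantity in question is the \emph{overshoot}
\begin{equation}\label{eq:Delta}
\Delta(\cF):=\sup_{f\in\cF}\big(\mu_1(M_f)-\rho(\vartheta_f)\big).
\end{equation}

\subsection{Contributions}

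We find the order of the overshoot for bounded monotone functions and for H\"older balls. The following hold with overwhelming probability.
\begin{itemize}
\item (Monotone case) For pure noise, and for a Rademacher spike below the detection threshold, the overshoot of the monotone functions is of order $N^{-4/7}$.
\item (Smooth case) In the same setting, the overshoot of a H\"older ball of exponent $\alpha>1/2$ is of order $N^{-4\alpha/(6\alpha+1)}$.
\item (Rough case) At every SNR, the overshoot of a H\"older ball of exponent $\alpha<1/2$ is of order $N^{1/2-2\alpha}$.
\end{itemize}
The upper and lower bounds match up to constants; see Theorems \ref{thm:smooth} and \ref{thm:rough}. Thus the three scales of the BBP transition require different amounts of regularity. The overshoot tends to zero exactly when $\alpha>1/4$. It is at most $N^{-1/2+o(1)}$, the Gaussian scale, exactly when $\alpha\ge1/2$. It reaches the Tracy--Widom scale only in the limit $\alpha\to\infty$.

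The exponents can be guessed as follows. A H\"older ball contains perturbations made of $d$ bumps of height $\delta=d^{-\alpha}$ with arbitrary signs. By choosing the signs, one adds $\delta\sqrt{d/N}$ to the quadratic form at a given edge eigenvector. The perturbation also spreads this eigenvector over a spectral window of width $\delta^4$, so the gain survives only if $\delta\sqrt{d/N}\gtrsim\delta^4$. For $\alpha>1/2$ the gain decreases with $d$, and the smallest admissible value $d=N^{1/(6\alpha+1)}$ is the best. For $\alpha<1/2$ it increases until $d=N^2$, when each entry has its own bump.

The main difficulty lies in the upper bound. Even with the optimal tail bound for each function, a union bound over a net gives only $N^{-2/5}$ in the Lipschitz case. The reason is that the inequality $|\mu_1(M_f)-\mu_1(M_g)|\le\|M_f-M_g\|$ loses a factor $\sqrt N$. We recover this factor, with exponentially small failure probability, in Proposition \ref{prop:incr}. For jointly Gaussian matrices such a bound follows from a symmetry argument of Schechtman \cite{schechtman}. That symmetry is absent here, since $g(Z)$ may be a deterministic function of $f(Z)$. We replace it by matching finitely many moments of $f(Z)$ and $g(Z)$, which costs only $O(\log N)$ in metric entropy.

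\subsection{Applications}

\textbf{Calibration of transformed PCA.} Suppose that $f$ is chosen to maximize the largest eigenvalue, and that the $p$-value is then read from the Tracy--Widom law. By Theorem \ref{thm:smooth}, the probability of a false detection tends to one, however smooth the H\"older ball is. A critical value $2+CN^{-4/7}$ is valid for every rule that selects a function from our monotone class, and its order cannot be improved.

\textbf{Optimal scaling.} Fitting a monotone rescaling of the data together with a low-rank approximation is a classical method in psychometrics \cite{kruskal}. Theorem \ref{thm:smooth} measures the spurious gain of such a fit in the rank-one symmetric model.

\subsection{Related Works}

Entrywise transformations were proposed in \cite{lkz} and analyzed in \cite{perry}. Later works treat more general functions \cite{gkkmz,feldman}, the fluctuation of the largest eigenvalue \cite{leelee}, and linear spectral statistics \cite{chanlee}. In these works the function is not selected from the data. One particular data-dependent map, the passage to ranks, is studied in \cite{liaocape}.

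Franguridi and Moon \cite{fm} bounded the operator norm uniformly over a possibly infinite-dimensional family of random matrices. Their bound is accurate up to a constant factor, so it does not locate the edge. Bao and Cipolloni \cite{baocip} found the maximum of the largest eigenvalue along a one-parameter family of complex Wigner matrices, where the overshoot is of order $(\log N/N)^{2/3}$. We know of no earlier result that identifies the overshoot of an infinite-dimensional class. Sub-Gaussian increments beyond the Gaussian case were obtained for the Euclidean norm of a random linear image in \cite{lmpv}.

Upper tail bounds of Tracy--Widom type appear in \cite{fs} for symmetrically distributed entries, and in \cite{erdosxu} for general entries in a logarithmic range. Our entries are not symmetric and we need a polynomial range, so we prove the required bound. Its proof adapts the spherical integral method of \cite{gh,cdg}. We also borrow the barrier function of \cite{bss}, the use of Stein's method for concentration \cite{chatterjee}, Maurey's sampling argument \cite{pisier}, and the mixtures of bumps used in nonparametric testing \cite{ingster}. Proposition \ref{prop:overlap} is related to the noise sensitivity of the top eigenvector \cite{blz}, and its proof is a simple two-resolvent estimate in the spirit of \cite{cehk}.

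\subsection{Organization of the Paper}

Section \ref{sec:main} contains the model and the results. Sections \ref{sec:upper} and \ref{sec:lower} derive the upper and lower bounds from several propositions, and Section \ref{sec:concl} lists open problems. The propositions are proved in the Appendices.

\begin{nrem}
An event holds with overwhelming probability if its complement has (outer) probability $O(N^{-D})$ for every $D$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le N^\epsilon Y$ with overwhelming probability for every $\epsilon>0$. Constants $c,C>0$ do not depend on $N$, which is always large. We write $e=(i,j)$ for a pair with $i\le j$, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_2^2=\E f(Z)^2$. Resolvents have the sign convention $G(z)=(z-A)^{-1}$.
\end{nrem}

\section{Main Result}\label{sec:main}

\subsection{Definition of the Model}

\begin{assump}\label{as:model}
The matrix $M$ is symmetric with $\sqrt N M_e=Z_e+t_e$, where $t_{ij}=\sqrt{\lambda N}x_ix_j$ and $\lambda\ge0$ is fixed.
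\begin{itemize}
\item The $Z_e$ are independent copies of a random variable $Z$ with a positive $C^2$ density $p$ such that $p',p''\in L^1(\R)$.
\item The spike is a unit vector with $\sum_i x_i^4=O(N^{-1})$ and $\max_i|x_i|=O(N^{-1/2+\epsilon})$ for every $\epsilon>0$.
\end{itemize}
\end{assump}

Our transformations are bounded, so $Z$ need not have any moments. Since they need not be differentiable, we define $\vartheta_f:=-\sqrt\lambda\int fp'$. We call $f$ \emph{standardized} if $\E f(Z)=0$ and $\E f(Z)^2=1$.

\begin{defn}[Classes of transformations]
Fix $K>0$. Let $\cF_\uparrow$ be the set of standardized nondecreasing functions with $|f|\le K$. For $\alpha>0$, let $\cF_\alpha$ be the set of standardized functions that are constant on $(-\infty,-K]$ and on $[K,\infty)$ and satisfy
\[
\|f\|_{C^\alpha}:=\max_{l\le k}\|f^{(l)}\|_\infty+\sup_{y\ne z}\frac{|f^{(k)}(y)-f^{(k)}(z)|}{|y-z|^{\alpha-k}}\le K,\qquad k=\lceil\alpha\rceil-1 .
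\]
\end{defn}

We always take $K$ larger than a constant depending on $\alpha$ and $p$. Constants below may depend on $\alpha$, $K$ and the model.

\begin{assump}[Subcritical regime]\label{as:sub}
Either $\lambda=0$, or all of the following hold.
\begin{itemize}
\item The variables $\sqrt N x_i$ are independent Rademacher variables, independent of the noise.
\item The function $\chi(u,u'):=\int p(z-u)p(z-u')/p(z)\,\dd z$ is $C^4$ near the origin.
\item The Fisher information $F_p=\int (p')^2/p=\partial_u\partial_{u'}\chi(0,0)$ satisfies $\lambda F_p<1$.
\end{itemize}
\end{assump}

Under this assumption, the Cauchy--Schwarz inequality gives $\vartheta_f<1$, and hence $\rho(\vartheta_f)=2$, for every standardized $f$.

\subsection{Main Result}

\begin{thm}\label{thm:smooth}
Suppose that Assumptions \ref{as:model} and \ref{as:sub} hold. Then, with overwhelming probability:
\begin{itemize}
\item (Monotone case)
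\[
cN^{-4/7}\le\sup_{f\in\cF_\uparrow}\mu_1(M_f)-2\le CN^{-4/7}.
\]
\item (Smooth case) For $\alpha>1/2$,
\[
cN^{-\frac{4\alpha}{6\alpha+1}}\le\sup_{f\in\cF_\alpha}\mu_1(M_f)-2\le CN^{-\frac{4\alpha}{6\alpha+1}} .
\]
The lower bound also holds for $\alpha=1/2$.
\end{itemize}
\end{thm}

The next theorem has no restriction on the SNR. In particular, the class may contain subcritical, critical and supercritical functions at the same time.

\begin{thm}\label{thm:rough}
Suppose that Assumption \ref{as:model} holds. Then, with overwhelming probability:
\begin{itemize}
\item (Rough case) For $0<\alpha<1/2$, we have $cN^{\frac12-2\alpha}\le\Delta(\cF_\alpha)\le CN^{\frac12-2\alpha}$.
\item For $\alpha\ge1/2$ and any $\epsilon>0$, we have $\Delta(\cF_\alpha)\le N^{-\frac12+\epsilon}$.
\end{itemize}
\end{thm}

The second part follows from the first, because $\cF_\alpha\subset\cF_{\alpha'}$ for $\alpha'<\alpha$ after enlarging $K$. In Appendix \ref{app:transfer} we reduce Theorem \ref{thm:smooth} to the case $\lambda=0$.

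\begin{rem}
For $\lambda=0$, the law of $\Delta(\cF_\uparrow)$ is the same for every continuous noise distribution, by the quantile transform. Hence the exponent $4/7$ holds for all of them.
\end{rem}

\section{Outline of the Proof - Upper Bounds}\label{sec:upper}

A \emph{$B$-array} is a family $\bff=(f_e)$ of standardized functions with $|f_e|\le B$. We write $A_\bff$ for the symmetric matrix with entries $N^{-1/2}f_e(Z_e)$. A single function is regarded as a constant array, so that $M_f=A_f$ when $\lambda=0$. The three propositions of this section are proved in Appendix \ref{app:upper}.

\subsection{Increments and Tails}

\begin{prop}\label{prop:incr}
Fix $B\ge1$ and $0<\epsilon<1/4$, and set $n=\lceil4/\epsilon\rceil$. Suppose that $N^\epsilon\le d\le N^{1/2}$ and $N^\epsilon\sqrt{d/N}\le\delta\le1$. Let $\bff,\bg$ be $B$-arrays such that, for every $e$,
\[
\|f_e-g_e\|_2\le\delta,\qquad |\E f_e(Z)^l-\E g_e(Z)^l|\le\delta^2\quad(l\le n).
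\]
Then, for $|\vartheta|\le B$ and a constant $C=C(B,\epsilon)$,
\[
\P\Big(\mu_1(A_\bff+\vartheta\bx\bx^T)-\mu_1(A_\bg+\vartheta\bx\bx^T)>C\delta\sqrt{d/N}\Big)\le e^{-d}.
\]
\end{prop}

\begin{prop}\label{prop:tail}
Fix $B\ge1$ and $\epsilon>0$. If $f$ is standardized, $|f|\le B$, and $N^\epsilon\le d\le N^{1/4-\epsilon}$, then
$\P\big(\mu_1(A_f)>2+C(d/N)^{2/3}\big)\le e^{-d}$ with $C=C(B)$.
\end{prop}

\subsection{Reduction to a Finite Class}

We treat two cases together.
\begin{itemize}
\item[(S)] $\lambda=0$, $\alpha>1/2$ and $a:=N^{-4\alpha/(6\alpha+1)}$. The class $\cF$ is $\cF_\alpha$, or $\cF_\uparrow$ with $\alpha=1$. Distances are measured in $\|\cdot\|_2$.
\item[(R)] $\lambda\ge0$, $1/4<\alpha<1/2$ and $a:=N^{1/2-2\alpha}$. The class $\cF$ is $\cF_\alpha$. Distances are measured in $\|\cdot\|_\infty$.
\end{itemize}
The range $\alpha\le1/4$ is simpler and is covered by Lemma \ref{lem:rem}. For small $\epsilon=\epsilon(\alpha)>0$,
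\begin{equation}\label{eq:dstar}
a^{-\frac1{2\alpha}}+a^{1-\frac1\alpha}\le N^{-\epsilon}d_*,\qquad\text{where } d_*:=N^{-3\epsilon}\min(Na,N^{1/2}).
\end{equation}
Indeed, in case (S) the first term dominates, and $\frac2{6\alpha+1}<\frac{2\alpha+1}{6\alpha+1}<\frac12$. In case (R) we have $Na>N^{1/2}$, and the exponents $1-\frac1{4\alpha}$ and $\frac52-2\alpha-\frac1{2\alpha}$ of the two terms are below $\frac12$.

Proposition \ref{prop:incr} does not reach nets of mesh $a$, which are too large. Since $\mu_1$ is convex, we can stop at mesh $\sqrt a$ instead.

\begin{prop}\label{prop:convex}
In cases (S) and (R), there is a deterministic set $\cG$ of uniformly bounded standardized functions, each within distance $C\sqrt a$ of $\cF$, such that $\log|\cG|\le d_*$ and
\[
\Delta(\cF)\le2\max(\Delta(\cG),0)+Ca
\]
with overwhelming probability.
\end{prop}

\subsection{Proof of the Upper Bounds}

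It remains to show that $\Delta(\cG)\le Ca$. Split $\cG$ into at most $N^C$ groups, in each of which $\vartheta_g$ and the moments $\E g(Z)^l$, $l\le n$, vary by at most $1/N$. We may treat one group at a time.

Let $\delta_0=a^{1/4}$ in case (S), and let $\delta_0$ be a small constant in case (R). Set $\delta_j=2^{-j}\delta_0$ for $0\le j\le J$, where $\sqrt a\le\delta_J<2\sqrt a$. By the entropy bound (K6) of Appendix \ref{app:known}, the group has a $C\delta_j$-net $\mathcal N_j$, consisting of its own elements, with $\log|\mathcal N_j|\le C\delta_j^{-1/\alpha}$. Let $\mathcal N_{J+1}$ be the whole group, and link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. To these links we apply Proposition \ref{prop:incr} with $\delta=C\delta_j$ and
\[
d_j=C\delta_j^{-1/\alpha}+N^\epsilon\quad(j<J),\qquad d_J=2d_* .
\]
The conditions on $d$ and $\delta$ follow from \eqref{eq:dstar}. With overwhelming probability, the conclusion holds for all links at once.

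In case (S), we have $d_0\asymp Na^{3/2}=N^{1/(6\alpha+1)}$, so Proposition \ref{prop:tail} gives $\mu_1(A_g)\le2+Ca$ for all $g\in\mathcal N_0$. The numbers $\delta_j\sqrt{d_j}$, $j<J$, decrease geometrically. Hence the links contribute at most
\[
C\sum_{j\le J}\delta_j\sqrt{d_j/N}\le C\delta_0\sqrt{d_0/N}+C\sqrt{ad_*/N}\le Ca .
\]

In case (R), we may assume that $N^{-1/2+\epsilon}\le a$. Attach to $g$ the array $\bg$ in which $g_e$ is the standardization of $g(\cdot+t_e)$. For any bounded $h$,
\begin{equation}\label{eq:shift}
\E h(Z+t)=\E h(Z)-t\int hp'+O(t^2\|h\|_\infty).
\end{equation}
Thus $\|\E M_g-\vartheta_g\bx\bx^T\|_F\le CN^{-1/2}$, and $g(Z+t_e)$ has variance $1+O(|t_e|)$. By (K1), with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:lin}
\|M_g-A_\bg-\vartheta_g\bx\bx^T\|\le N^{-1/2+\epsilon}.
\end{equation}
We may therefore replace every $M_g$ in the group by $A_\bg+\vartheta\bx\bx^T$, with a common $\vartheta$. If $g$ and $g'$ are linked at level $j$, then $\|g_e-g'_e\|_\infty\le C\delta_j$. By \eqref{eq:shift}, the first $n$ moments of $g(Z+t_e)$ and $g'(Z+t_e)$ differ by $O(N^{-1}+|t_e|\delta_j)=O(\delta_j^2)$, and the same is then true after standardization. So Proposition \ref{prop:incr} applies. Now $\delta_j^{1-1/(2\alpha)}$ increases geometrically, and the links contribute at most $CN^{(\epsilon-1)/2}+C\sqrt{ad_*/N}\le Ca$. The boundedly many points of $\mathcal N_0$ are controlled by (K5). \qed

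\section{Outline of the Proof - Lower Bounds}\label{sec:lower}

The two propositions of this section, and the lower bound in Theorem \ref{thm:rough}, are proved in Appendix \ref{app:lower}.

\subsection{Stability of the Edge Eigenspace}

The first proposition says that a perturbation of size $\delta$ leaves a positive fraction of the edge eigenspace within a window of width $O(\delta^4)$.

\begin{prop}\label{prop:overlap}
There are absolute constants $c,C_2>0$ with the following property. Fix $B,\epsilon>0$ and let $N^{-2/3+\epsilon}\le s\le N^{-\epsilon}$. Let $f,g$ be standardized and bounded by $B$, with $\E[f(Z)g(Z)]\ge1-\sqrt s$. Let $P,P'$ be the spectral projections of $A_f,A_g$ onto $[2-C_2s,\infty)$. Then $\Tr PP'\ge c\Tr P>0$ with overwhelming probability, uniformly in $f$ and $g$.
\end{prop}

\subsection{Creating an Outlier}

A \emph{block system} of size $d$ with constant $B$ consists of the following:
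\begin{itemize}
\item disjoint intervals $I_1,\dots,I_d$ with $(Bd)^{-1}\le\P(Z\in I_b)\le B/d$;
\item a standardized function $f_0$ that is constant on each $I_b$, with $|f_0|\le B$;
\item functions $\varphi_b$ vanishing outside $I_b$, with $|\varphi_b|\le B$, such that $\varphi_b(Z)$ has mean $0$ and variance $1$ given $Z\in I_b$.
\end{itemize}

\begin{prop}\label{prop:plant}
For every $B$ there are $c,c_0\in(0,1)$ such that the following holds. Take a block system with $N^\epsilon\le d\le N^{1/4}$ for a fixed $\epsilon>0$, and set $\delta=c_0(d/N)^{1/6}$. For $S\subset\{1,\dots,d\}$, let $f_S$ be the standardization of $f_0+\delta\sum_{b\in S}\varphi_b$. Then, with overwhelming probability,
\[
\max_S\mu_1(A_{f_S})\ge2+c(d/N)^{2/3}.
\]
\end{prop}

In the proof we draw $S$ at random and tilt the noise inside the intervals so as to favor $f_S$. A tilt of strength $\sqrt t$ produces a gain proportional to $\sqrt t$. After averaging over $S$, undoing the tilt costs only a multiple of $t$.

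\subsection{Proof of the Lower Bounds in Theorem \ref{thm:smooth}}\label{sub:systems}

For $\cF_\uparrow$ we may take $Z$ uniform on $(0,1)$. Let $d=\lfloor N^{1/7}\rfloor$ and $I_b=(\frac{b-1}d,\frac bd]$. Let $f_0$ be the standardization of $z\mapsto\lceil dz\rceil$, and let $\varphi_b$ equal $-1$ on the left half of $I_b$ and $1$ on the right half. The jumps of $f_0$ exceed $3/d$, while $\delta\le1/d$. Hence every $f_S$ lies in $\cF_\uparrow$, and Proposition \ref{prop:plant} gives the bound $cN^{-4/7}$.

For $\cF_\alpha$, divide $[0,1]$ into $d$ equal intervals. Let $f_0$ be a fixed smooth, compactly supported, standardized function that vanishes on $[0,1]$. Let $\varphi_b$ consist of two rescaled copies of a fixed smooth bump, a positive one on one half of $I_b$ and a negative one on the other. Their heights are chosen to give conditional mean $0$ and variance $1$, and are of order one because $p\asymp1$ on $[0,1]$. Then
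\begin{equation}\label{eq:bumps}
\Big\|\sum_b s_b\varphi_b\Big\|_{C^\alpha}\le Cd^\alpha\qquad\text{whenever }|s_b|\le1 .
\end{equation}
For $\alpha\ge1/2$, take $d=\lfloor N^{1/(6\alpha+1)}\rfloor$. Then $\delta\le d^{-\alpha}$, so every $f_S$ lies in $\cF_\alpha$. Proposition \ref{prop:plant} gives the bound $cN^{-4\alpha/(6\alpha+1)}$. \qed

\section{Conclusion and Future Works}\label{sec:concl}

We determined how far a monotone or H\"older transformation, chosen from the data, can raise the largest eigenvalue. Several questions remain open. At $\alpha=1/2$ our two bounds differ by a factor $N^\epsilon$. We expect Theorem \ref{thm:smooth} to hold for every delocalized spike with $\lambda F_p<1$, but for such spikes we have only Theorem \ref{thm:rough}. We do not know whether $N^{4/7}\Delta(\cF_\uparrow)$ converges. Finally, we have not considered how far a transformation can \emph{lower} the largest eigenvalue, for which the thinner left tail suggests different exponents.

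\appendix

\section{Proof of Main Results - Upper Bounds}\label{app:upper}

\subsection{Known Results}\label{app:known}

We use the following facts. In (K1) and (K3), $d\ge1$. The estimates (K4) and (K5) are uniform over $B$-arrays.
\begin{itemize}
\item[(K1)] A $k\times k$ symmetric matrix with independent centered entries bounded by $b$ has norm at most $Cb(\sqrt k+\sqrt d)$ with probability at least $1-e^{-d}$ \cite[Section 4.4]{vershynin}.
\item[(K2)] A convex $\ell$-Lipschitz function $\Lambda$ of independent variables bounded by $B$ satisfies $\P(|\Lambda-\E\Lambda|>u\ell)\le Ce^{-cu^2/B^2}$ \cite{talagrand}.
\item[(K3)] (Hanson--Wright) If $w$ has independent centered coordinates bounded by $B/\sqrt N$, then $|w^TQw-\E w^TQw|\le C(\sqrt d\|Q\|_F+d\|Q\|)/N$ with probability at least $1-e^{-d}$. By decoupling, the same holds for $w^TQw'$ if the pairs $(w_j,w_j')$ are independent \cite[Chapter 6]{vershynin}.
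\item[(K4)] (Local law and rigidity \cite{eyy}) We have $|\mu_j(A_\bff)-2|\prec N^{-2/3}$ for $j=1,2$, and all unit eigenvectors satisfy $\|v\|_\infty\prec N^{-1/2}$. For $z=2+\ii s$ with $N^{-2/3}\le s\le1$, we have $|G_{ii}(z)-m|\prec N^{-1/2}s^{-1/4}$. Here $m+1/m=z$ and $|m|<1$, so that $|\im m|\asymp1-|m|\asymp\sqrt s$.
\item[(K5)] For $|\vartheta|\le B$, we have $|\mu_1(A_\bff+\vartheta\bx\bx^T)-\rho(\vartheta)|\prec N^{-1/2}$. For $\vartheta\ge1+N^{-1/4}$ this is \cite[Theorem 2.7]{ky}, after a rescaling of the diagonal that changes the matrix by $O(N^{-1/2})$ in norm. Smaller $\vartheta$ follow by monotonicity, interlacing and (K4).
\item[(K6)] A bounded subset of $C^\alpha([-K,K])$ is covered by $\exp(C\delta^{-1/\alpha})$ balls of radius $\delta$ in $\|\cdot\|_\infty$. The class $\cF_\uparrow$ is covered by $\exp(C/\delta)$ balls of radius $\delta$ in $\|\cdot\|_2$ \cite[Theorems 2.7.1 and 2.7.5]{vw}.
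\end{itemize}

\subsection{Two Lemmas on the Resolvent}

For real $\omega>\mu_1(A)$, write $m_A(\omega)=N^{-1}\Tr G(\omega)$. The entries $G_{ii}(\omega)$ are positive and decreasing in $\omega$. The first lemma is a weak local law that fails only with exponentially small probability.

\begin{lem}\label{lem:diag}
Let $A=A_\bff+\vartheta\bx\bx^T$ for a $B$-array $\bff$ and $|\vartheta|\le B$. There is $C_1=C_1(B)$ such that the following holds for $N^\epsilon\le d\le N^{1/2}$ and $C_1d/N\le\eta\le1$. With probability at least $1-e^{-4d}$, some $\omega\in[\mu_1+\eta/2,\mu_1+\eta]$ satisfies
\[
\max_iG_{ii}(\omega)\le C_1,\qquad \big|m_A(\omega)+m_A(\omega)^{-1}-\omega\big|\le C_1\sqrt{d/(N\eta)} .
\]
\end{lem}

\begin{proof}
Set $\zeta=d/(N\eta)\le1/C_1$. The constants below do not depend on $C_1$. By (K1) we may assume that $\|A\|\le C$. Let $A^{(i)}$ be the minor without the index $i$, with resolvent $G^{(i)}$, and let $m_i=N^{-1}\Tr G^{(i)}$. Let $w$ be the $i$-th column of $A_\bff$ without its $i$-th entry.

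If $\omega\ge\mu_1(A^{(i)})+\eta/2$, then $\|G^{(i)}\|\le2/\eta$ and $\|G^{(i)}\|_F^2\le2Nm_i/\eta$. Applying (K3) given $A^{(i)}$, we get
\[
w^TG^{(i)}w=m_i+O\big(\sqrt\zeta(1+m_i)\big)
\]
with probability at least $1-e^{-5d}$. Take a union bound over $i$ and over $\omega\in N^{-1}\mathbb Z$ with $|\omega|\le C+1$. Then choose such an $\omega$ in $[\mu_1+\eta/2,\mu_1+\eta]$.

The spike adds to $w$ a vector whose quadratic form in $G^{(i)}$ is at most $2B^2x_i^2/\eta\le C\zeta$. The cross term is controlled by the Cauchy--Schwarz inequality. Moreover $|A_{ii}|\le C\sqrt\zeta$, and $|m_A-m_i|\le2/(N\eta)$ by interlacing. The Schur complement formula gives
\[
1/G_{ii}=\omega-m_A+O\big(\sqrt\zeta(1+m_A)\big)\qquad\text{for all } i .
\]
The left side is positive, so $m_A\le C$ if $\zeta$ is small. Since $1/m_A$ lies between the smallest and the largest $1/G_{ii}$, we get $1/m_A=\omega-m_A+O(\sqrt\zeta)$. Hence $1/G_{ii}=1/m_A+O(\sqrt\zeta)\ge c$. Taking $C_1$ large completes the proof.
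\end{proof}

Next we smooth the largest eigenvalue. Fix an integer $q\ge1$ and $\eta>0$. For a symmetric matrix $A$, let $L=L(A)>\mu_1(A)$ be the solution of $\Tr(L-A)^{-q}=\eta^{-q}$. Then
\begin{equation}\label{eq:L}
\eta\le L-\mu_1\le\eta N^{1/q}.
\end{equation}
The function $L$ is real analytic. Its gradient is $\Pi=G^{q+1}/\Tr G^{q+1}$, where $G=G(L)$, which is a positive matrix of trace one. Let $E_e$ be the symmetric matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

\begin{lem}\label{lem:analytic}
Suppose that $G_{ii},G_{jj}\le\Gamma$. Then $\Pi_{ii},\Pi_{jj}\le\Gamma(L-\mu_1)$. The function $t\mapsto L(A+tE_e)$ extends analytically to $|t|\le c/\Gamma$, where it satisfies
\[
|L(A+tE_e)-L(A)|\le C|t|(\Pi_{ii}+\Pi_{jj}).
\]
The constants depend only on $q$.
\end{lem}

\begin{proof}
Let $\ell=L-\mu_1=\|G\|^{-1}$. The first claim follows from $(G^{q+1})_{ii}\le\ell^{-q}G_{ii}$ and $\Tr G^{q+1}\ge\ell^{-q-1}$.

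Set $T(z,t)=\Tr(z-A-tE_e)^{-q}$ and $P_k=(G^k)_{ii}+(G^k)_{jj}$. For $|z-L|\le\ell/2$, the entries of $G(z)^k$ with both indices in $\{i,j\}$ are bounded by $2^kP_k$. Differentiating the series for $\log\det(1-tE_eG(z))$ exactly $q$ times in $z$ gives
\[
T(z,t)-T(z,0)=q\sum_{l\ge1}\frac{t^l}{l}\sum_{k_1+\dots+k_l=q}\Tr\prod_{r=1}^lE_eG(z)^{1+k_r},
\]
where $k_r\ge0$. The sequence $P_k$ is log-convex, so $\prod_rP_{1+k_r}\le P_1^{l-1}P_{q+1}$. Therefore, for $|t|\le c/\Gamma$,
\[
|T(z,t)-T(z,0)|\le C|t|P_{q+1}=C|t|(\Pi_{ii}+\Pi_{jj})\Tr G^{q+1}.
\]
On a disc $|z-L|\le c'\ell$, Taylor's formula gives $|T(z,0)-\eta^{-q}|\ge\frac12|z-L|\Tr G^{q+1}$. Since $|t|(\Pi_{ii}+\Pi_{jj})\le2c\ell$, Rouch\'e's theorem applies if $c$ is small. It yields a unique zero of $T(\cdot,t)-\eta^{-q}$ in this disc. The zero is analytic in $t$, obeys the stated bound, and agrees with $L(A+tE_e)$ for real $t$ by analytic continuation.
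\end{proof}

\subsection{Proof of Proposition \ref{prop:incr}}

Define $L$ with $q=\lceil2/\epsilon\rceil$ and $\eta=C_1(2B)\,d/N$. Set $\theta=\sqrt{dN}/\delta$ and $\kappa=N^{-\epsilon/2}$.

\emph{Step 1: interpolation.} For $u\in[0,1]$, let $f_e^u$ be the standardization of $(1-u)g_e+uf_e$, whose variance is $1-u(1-u)\|f_e-g_e\|_2^2\ge3/4$. Then $\bff^u$ is a $2B$-array. Its derivatives in $u$ satisfy $\|\dot f_e^u\|_2\le C\delta$ and $\|\ddot f_e^u\|_2\le C\delta^2$. The moment $\E(f^u_e)^{l+1}$ is constant in $u$ for $l=0,1$. For $l<n$, its second derivative is $O(\delta^2)$, and its values at $0$ and $1$ differ by at most $\delta^2$. Hence
\begin{equation}\label{eq:match}
\E\dot f^u_e=\E[\dot f_e^uf_e^u]=0,\qquad\big|\E[\dot f_e^u(f_e^u)^l]\big|\le C\delta^2\quad(2\le l<n).
\end{equation}

Let $A^u=A_{\bff^u}+\vartheta\bx\bx^T$ and $Y=\theta(L(A^1)-L(A^0))$. Let $\phi(y)=(1+e^{y_0-y})^{-1}$, so that $|\phi^{(l)}|\le C_l\phi$. We will show that
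\begin{equation}\label{eq:stein}
\E[Y\phi(Y)]\le C_3d\,\E\phi(Y)+N^Ce^{-4d},
\end{equation}
with constants independent of $y_0$.

\emph{Step 2: expansion in one entry.} Let $\ell_e^u(y)$ be the value of $L(A^u)$ when $f_e^u(Z_e)$ is replaced by $y$. Set $\Phi_e(y,y')=\phi(\theta\ell_e^1(y)-\theta\ell_e^0(y'))$. These functions do not depend on $Z_e$, and
\[
\E[Y\phi(Y)]=\theta\int_0^1\sum_e\E\big[\dot f_e^u\,(\ell_e^u)'(f_e^u)\,\Phi_e(f_e,g_e)\big]\dd u ,
\]
where $f_e$, $g_e$, $f^u_e$ and $\dot f_e^u$ are evaluated at $Z_e$.

Fix $u$, and put $\psi_e(y)=(\ell_e^u)'(y)\Phi_e(y,y)$. Replace $\Phi_e(f_e,g_e)$ by $\Phi_e(f^u_e,f^u_e)$, and then expand $\psi_e$ at $0$. By the Cauchy--Schwarz inequality and \eqref{eq:match}, the expectation over $Z_e$ of the $e$-th term is at most
\[
K_e:=C\delta^2\sup|(\ell^u_e)'|\,\sup|\nabla\Phi_e|+C\delta^2\sum_{l=2}^{n-1}\sup|\psi_e^{(l)}|+C\sup|\psi_e^{(n)}| .
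\]
All suprema are over arguments in $[-2B,2B]$.

\emph{Step 3: summation over the entries.} Lemma \ref{lem:analytic} with $\Gamma=1/\eta$ shows that $\theta\sum_eK_e\le N^C$ always. We now work on the event that the conclusion of Lemma \ref{lem:diag} holds for $A^0$, $A^u$ and $A^1$. Its complement has probability at most $3e^{-4d}$. On this event we may take $\Gamma=C_1$. For each of the three matrices, Cauchy's estimate gives
\[
|\ell_e'|\le CN^{-1/2}|\Pi_{ij}|+CN^{-1}(\Pi_{ii}+\Pi_{jj}),\qquad|\ell_e^{(l)}|\le C_lN^{-l/2}(\Pi_{ii}+\Pi_{jj})\quad(l\ge1).
\]
Let $b_e$ be the maximum of $\sup|\ell_e^{(l)}|$ over the three matrices and $1\le l\le n+1$. Let $b'_e$ be the same maximum over $3\le l\le n+1$. Since $\|\Pi\|_F\le\Tr\Pi=1$,
\[
\sum_eb_e^2\le CN^{-1},\qquad\sum_eb_e'\le CN^{-1/2}.
\]
By Lemma \ref{lem:analytic} and \eqref{eq:L}, we have $\Pi_{ii}\le CdN^{-1+\epsilon/2}$. The assumptions on $d$ and $\delta$ then give $\theta N^{-1/2}\Pi_{ii}\le C\kappa$, and so $\theta|\ell_e^{(l)}|\le C\kappa^l$ for $1\le l\le n+1$.

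Since $\log\phi$ is $1$-Lipschitz, it follows that $\sup\Phi_e\le C\phi(Y)$. By the chain rule, the derivatives of $\Phi_e$ of order $1\le l\le n$ are bounded by $C\phi(Y)\min(\theta b_e,\kappa^l)$. Therefore
\[
|\psi_e^{(l)}|\le C\phi(Y)(b_e'+\theta b_e^2)\quad(2\le l<n),\qquad\theta|\psi_e^{(n)}|\le C\phi(Y)\kappa^{n}.
\]
Summing over $e$, we obtain
\[
\theta\sum_eK_e\le C\phi(Y)\big(\theta^2\delta^2N^{-1}+\theta\delta^2N^{-1/2}+N^2\kappa^n\big)\le Cd\,\phi(Y).
\]
This proves \eqref{eq:stein}.

\emph{Step 4: conclusion.} Choose $y_0=(C_3+2)d$. The function $(y-C_3d)\phi(y)$ is at least $-e^{-2d}$ everywhere, and at least $d$ for $y\ge y_0$. Thus \eqref{eq:stein} gives $\P(Y\ge y_0)\le e^{-d}$. Finally, $y_0/\theta=C\delta\sqrt{d/N}$, and the error $\eta N^{1/q}$ in \eqref{eq:L} is smaller than $\delta\sqrt{d/N}$. \qed

\subsection{Proof of Proposition \ref{prop:tail}}

Write $A=A_f$. Let $y$ be a standard Gaussian vector in $\R^N$, and set
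\[
\mathcal J=\E_y\Big[\one_\cD(y)\exp\Big(\frac12y^TAy-\frac{\|y\|^4}{4N}\Big)\Big],\qquad
\cD=\Big\{y:\sum_iy_i^4\le N\sqrt d,\ \max_iy_i^2\le N^{1/4}\Big\}.
\]
We show that $\mathcal J$ is small on average, and large in the presence of an outlier.

\emph{Step 1: the mean of $\mathcal J$.} For $|t|\le1$, we have $\log\E e^{tf(Z)}\le t^2/2+t^3\E f(Z)^3/6+Ct^4$. On $\cD$ we have $\sum_iy_i^6\le N^{11/8}$. Hence
\[
\E\mathcal J\le e^{Cd}\,\E_y\Big[\one_\cD\exp\Big(CN^{-3/2}\big(\textstyle\sum_iy_i^3\big)^2\Big)\Big]\le2e^{Cd}.
\]
The last step holds because, given all $|y_i|$, the sum $\sum_iy_i^3$ is a Rademacher sum of variance at most $N^{11/8}$.

\emph{Step 2: the determinant.} Let $X_k$ be a $k\times k$ symmetric matrix with independent entries, distributed as $f(Z)$ off the diagonal and as $\sqrt2f(Z)$ on it. K\"osters \cite[Lemma 2.3]{kosters} proved that
\[
\sum_{k\ge0}\E\det(\nu-X_k)^2\,\frac{z^k}{k!}=\frac{\exp\big(\frac{\nu^2z}{1+z}+\frac12(\E f(Z)^4-3)z^2\big)}{(1-z)^{5/2}(1+z)^{1/2}}\qquad(0<z<1).
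\]
The determinant is affine in each diagonal entry, so reducing the variance of the diagonal reduces its second moment. For $\omega=m+1/m$ with $0<m<1$, take $\nu=\sqrt N\omega$ and $z=m^2$, and keep only the term $k=N$. For $\omega$ in the grid $N^{-4}\mathbb Z\cap(2,4]$, this gives
\[
\E\det(\omega-A)^2\le N^Ce^{2NU(\omega)},\qquad U(\omega):=m^2/2-\log m .
\]
We have $U(2)=1/2$, $U'=m$ and $\omega-1-m\ge\sqrt{\omega-2}$. Therefore
\begin{equation}\label{eq:gain}
\tfrac14(\omega-1)^2-\tfrac12U(\omega)\ge\tfrac13(\omega-2)^{3/2}.
\end{equation}

\emph{Step 3: a good event.} Apply Markov's inequality, (K2), (K4), and Lemma \ref{lem:diag} with $\eta=C_1d/N$ and with $\eta=N^{-1/4}$. With probability at least $1-e^{-d}$:
\begin{itemize}
\item $\mathcal J\le e^{Cd}$, and $|\det(\omega-A)|\le e^{NU(\omega)+d}$ at every grid point;
\item $\max_iG_{ii}(\mu_1+C_1d/N)\le C_1$;
\item some $\omega_1\in(\mu_1,2+2N^{-1/4}]$ satisfies $\max_iG_{ii}(\omega_1)\le C_1$ and $|m_A(\omega_1)-1|\le CN^{-1/8}$.
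\end{itemize}
The last bound comes from $m_A+1/m_A\le2+CN^{-1/4}$. Fix such an $A$, and assume that $\mu_1>2$.

Let $\omega_0>\mu_1$ solve $m_A(\omega_0)=\omega_0-1$. By monotonicity $\omega_0\le2+CN^{-1/8}$, and so $\omega_0-\mu_1\ge1/(Nm_A(\omega_0))\ge1/(2N)$. Comparison with the second item gives $G_{ii}(\omega_0)\le Cd$. Comparison with the third gives
\[
\sum_i(G_{ii}(\omega_0)-C_1)_+\le N(\omega_0-1-m_A(\omega_1))_+\le CN^{7/8}.
\]
Thus, for every $\omega\ge\omega_0$,
\begin{equation}\label{eq:Gii}
\max_iG_{ii}(\omega)\le Cd,\qquad\sum_iG_{ii}(\omega)^2\le CN(1+dN^{-1/8}).
\end{equation}

\emph{Step 4: a lower bound on $\mathcal J$.} Let $\xi$ be standard Gaussian, and set $h(\omega)=\xi^TG(\omega)\xi-N(\omega-1)$. Completing the square shows that, for every $\omega>\mu_1$,
\begin{equation}\label{eq:J}
\mathcal J=e^{N(\omega-1)^2/4}\det(\omega-A)^{-1/2}\,\E_\xi\big[\one_\cD(G(\omega)^{1/2}\xi)\,e^{-h(\omega)^2/(4N)}\big].
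\end{equation}
The variable $h(\omega_0)$ is centered with kurtosis at most $15$, so it is nonnegative with probability at least $c$. If also $\|\xi\|^2\le2N$, then $h(4)<0$ and $|h'|\le9N^3$ on $[\omega_0,4]$. In that case $|h|\le1$ at some grid point of $[\omega_0,4]$. By the pigeonhole principle, one grid point $\omega\ge\omega_0$ satisfies $\P_\xi(|h(\omega)|\le1)\ge N^{-5}$.

With overwhelming probability, $y=G(\omega)^{1/2}\xi$ satisfies $y_i^2\le G_{ii}(\omega)\log^2N$ for all $i$. Then $y\in\cD$, by \eqref{eq:Gii} and the bounds on $d$. Now \eqref{eq:gain} and \eqref{eq:J} give
\[
e^{Cd}\ge\mathcal J\ge N^{-6}\exp\big(N(\omega-2)^{3/2}/3-d/2\big).
\]
Since $\mu_1<\omega$, the proposition follows. \qed

\subsection{Proof of Proposition \ref{prop:convex}}

Functions on $[-K,K]$ are extended to $\R$ by their boundary values. Formula \eqref{eq:Mf} defines $M_f$ for any bounded $f$.

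\begin{lem}\label{lem:rem}
Let $a=N^{-4\alpha/(6\alpha+1)}$ if $\alpha>1/2$, and $a=N^{1/2-2\alpha}$ if $0<\alpha<1/2$. Let $\mathcal R$ be a deterministic set of functions with $\E r(Z)=0$, $\|r\|_\infty\le Ca$ and $\|r\|_{C^\alpha([-K,K])}\le C$. Then $\sup_{r\in\mathcal R}\|M_r\|\le C'a$ with overwhelming probability.
\end{lem}

For $\alpha\le1/4$ we have $a\ge1$, so we may take $\mathcal R=\cF_\alpha$. This proves the upper bound of Theorem \ref{thm:rough} in that range.

\begin{proof}
If $\E h(Z)=0$, then $\|\E M_h\|_F\le C\|h\|_\infty$ by \eqref{eq:shift}. So (K1) gives $\|M_h\|\le C\|h\|_\infty(1+\sqrt{d/N})$ with probability at least $1-e^{-d}$. Chain along the nets of (K6) at the scales $\delta_j=2^{-j}a\ge N^{-2\alpha}$, with $d=N+C\delta_j^{-1/\alpha}$. For what is left at the end, use $\|M_h\|\le\sqrt N\|h\|_\infty$. The total is
\[
C\sum_j\big(\delta_j+N^{-1/2}\delta_j^{1-\frac1{2\alpha}}\big)+CN^{\frac12-2\alpha}.
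\]
For $\alpha>1/2$, the sum is dominated by $j=0$, and $a^{-1/\alpha}\le N$. For $\alpha<1/2$, its second part is dominated by the last scale. In both cases the total is $O(a)$.
\end{proof}

We construct a deterministic set $\cG_0$ of uniformly bounded centered functions, with $\log|\cG_0|\le d_*$, that has the following property. With overwhelming probability, every $f\in\cF$ can be written as
\begin{equation}\label{eq:decomp}
f=\sum_{g\in\cG_0}\pi_g\,g+r,\qquad\|r\|_2+|\vartheta_r|+\|M_r\|\le Ca ,
\end{equation}
where $\pi$ is a probability vector supported on functions within distance $C\sqrt a$ of $f$. In both constructions below, we subtract the mean from each function at the end.

\emph{Monotone functions.} Take $Z$ uniform on $(0,1)$, and divide this interval into $\lceil N^{\log N}\rceil$ equal cells. With overwhelming probability, no cell contains two of the $Z_e$. On each cell, let $\tilde f$ equal the value of $f$ at the data point in the cell, or at the midpoint if there is none. Then $r=f-\tilde f$ vanishes at every $Z_e$, and $\E|r(Z)|\le2KN^{-\log N}$.

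For $U$ uniform on $(0,1)$, the function $g=\sqrt a\lfloor\tilde f/\sqrt a+U\rfloor$ has mean $\tilde f$ and is uniformly within $\sqrt a$ of it. It is nondecreasing, constant on cells, and takes values in a fixed set of size $O(a^{-1/2})$. There are at most $\exp(Ca^{-1/2}\log^2N)$ such functions, which suffices by \eqref{eq:dstar}.

\emph{H\"older functions.} Extend $f$ from $[-K,K]$ to a $4K$-periodic function of bounded $C^\alpha$ norm. Let $V_D$ be the de la Vall\'ee Poussin mean that reproduces the frequencies up to $D$. It is bounded on $C^\alpha$, and $\|f-V_Df\|_\infty\le CD^{-\alpha}$ by Jackson's theorem. With $D_0=\lceil a^{-1/(2\alpha)}\rceil$ and $D_1=\lceil a^{-1/\alpha}\rceil$, write
\[
f=V_{D_0}f+h+(f-V_{D_1}f),\qquad h=(V_{D_1}-V_{D_0})f .
\]
Lemma \ref{lem:rem} applies to the last term. By Parseval's identity on dyadic blocks, the absolute values of the Fourier coefficients of $h$ sum to at most
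\[
\Sigma:=C(D_0^{1/2-\alpha}+D_1^{1/2-\alpha}).
\]
Thus $h/\Sigma$ is the mean of a random function that is either zero or a signed sine or cosine of frequency at most $2D_1$.

Let $\tilde h$ be $\Sigma$ times the average of $H=\lceil\Sigma^2a^{-1}\log^2N\rceil$ independent copies of this random function. Hoeffding's inequality on a grid of $N^C$ points shows that $\|\tilde h-h\|_\infty\le\sqrt a$ with overwhelming probability. Condition $\tilde h$ on this event, and let $g$ be $\tilde h$ plus $V_{D_0}f$ with its coefficients rounded to $N^{-4}\mathbb Z$. Then $\|g-f\|_\infty\le C\sqrt a$. The mean of $g$ differs uniformly from $V_{D_1}f$ by at most $N^{-2}$, and we add this difference to $r$. There are at most $\exp(C(D_0+H)\log N)$ possible functions $g$. This suffices by \eqref{eq:dstar}, since $\Sigma^2/a\le C(a^{-1/(2\alpha)}+a^{1-1/\alpha})$.

\emph{Convexity.} Keep only those $g\in\cG_0$ that are within $C\sqrt a$ of $\cF$. Let $\cG$ consist of the functions $g/\sigma_g$, where $\sigma_g=\|g\|_2=1+O(\sqrt a)$. By \eqref{eq:decomp} and the convexity of $\mu_1$,
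\[
\mu_1(M_f)\le\sum_g\pi_g\,\sigma_g\rho(\vartheta_g/\sigma_g)+2\max(\Delta(\cG),0)+Ca .
\]
On the support of $\pi$, the pair $(\sigma_g^2,\vartheta_g)$ equals $(1,\vartheta_f)+O(\sqrt a)$. Its $\pi$-average equals $(1,\vartheta_f)+O(a)$, because $\vartheta$ is linear and
\[
\sum_g\pi_g\sigma_g^2=\|f-r\|_2^2+\sum_g\pi_g\|g-f+r\|_2^2 .
\]
The function $(s,\vartheta)\mapsto\sqrt s\,\rho(\vartheta/\sqrt s)$ has a locally Lipschitz gradient for $s>0$. Hence the first sum above is $\rho(\vartheta_f)+O(a)$. \qed

\section{Proof of Main Results - Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:overlap}}

Let $z=2+\ii s$, $k=Ns^{3/2}\ge N^{\epsilon}$ and $\beta=\E[f(Z)g(Z)]$. Set $G=(z-A_f)^{-1}$, $G'=(\bar z-A_g)^{-1}$ and $T=N^{-1}\Tr GG'$. Let $T_i$ be the same quantity for the minors without the index $i$.

By (K4), $G_{ii}=m+O_\prec(\sqrt{s/k})$. The Ward identity then gives $\sum_j|G_{ij}|^2\le Cs^{-1/2}$ with overwhelming probability, and likewise for $G'$. The matrix $G-G^{(i)}$ has entries $G_{ji}G_{il}/G_{ii}$, so its trace norm is at most $Cs^{-1/2}$. Therefore
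\[
|T|\le Cs^{-1/2},\qquad|T-T_i|\le C/k .
\]
Let $w,w'$ be the $i$-th columns of $A_f,A_g$ without their $i$-th entries. Then
\[
(GG')_{ii}=G_{ii}G'_{ii}\big(1+w^TG^{(i)}G'^{(i)}w'\big)=G_{ii}G_{ii}'(1+\beta T_i+Y_i).
\]
Here $Y_i$ has mean zero given the minors, and $|Y_i|\prec(sk)^{-1/2}$ by (K3). Averaging over $i$, we find
\[
R:=(1-\beta|m|^2)T-|m|^2=\frac{|m|^2}N\sum_iY_i+O_\prec(k^{-1/2}).
\]

Note that $1-\beta|m|^2\asymp\sqrt s$. Define $R_i$ with $T_i$ in place of $T$, so that $|Y_i||R-R_i|\prec k^{-3/2}$. Multiply the last display by $R^{l-1}\bar R^{l}$, and use $\E[Y_iR_i^{l-1}\bar R_i^l]=0$. All variables are bounded by $N^C$. Hence, for any $\epsilon',D>0$,
\[
\E|R|^{2l}\le N^{\epsilon'}\Big(k^{-1/2}\E|R|^{2l-1}+k^{-3/2}\E(|R|+k^{-1})^{2l-2}\Big)+N^{-D}.
\]
Young's inequality gives $R\prec k^{-1/2}$. Thus $|\Tr GG'|\ge cNs^{-1/2}$ with overwhelming probability.

By (K4) at the point $2+\ii C_2s$, we have $\sum_j|2+\ii C_2s-\mu_j|^{-2}\le CN(C_2s)^{-1/2}$. Since also $\mu_1\le2+s$,
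\[
\|G(1-P)\|_F^2\le CN(C_2s)^{-1/2},\qquad\Tr P\le CN(C_2s)^{3/2}.
\]
The same bounds hold for $A_g$. If $C_2$ is large, the Cauchy--Schwarz inequality gives
\[
\tfrac c2Ns^{-1/2}\le|\Tr(GPP'G'P'P)|\le s^{-2}\|PP'\|_F^2=s^{-2}\Tr PP' .
\]
Comparing this with the bound on $\Tr P$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:plant}}

Let $\cB$ be the $\sigma$-field that records, for each $e$, the index $b(e)$ of the interval containing $Z_e$, or the value of $Z_e$ if there is no such interval. Write $\E'$ for the conditional expectation given $\cB$. The matrix $A_{f_0}$ is $\cB$-measurable. Given $\cB$, the variables $y_e=\sum_b\varphi_b(Z_e)$ are independent, centered and bounded.

Let $S$ be uniformly random and independent of the noise. Put $s_b=1$ for $b\in S$ and $s_b=-1$ otherwise. Set
\[
I_S=\bigcup_{b\in S}I_b,\quad \pi_S=\P(Z\in I_S),\quad\varphi_S=\sum_{b\in S}\varphi_b,\quad\sigma_S^2=1+\pi_S\delta^2,\quad h=\delta\sqrt{d/N}.
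\]
Then $f_S=(f_0+\delta\varphi_S)/\sigma_S$ and $\delta^4=c_0^3h$. The constants $c,C$ below depend only on $B$.

Given $\cB$, the maximum $\Lambda=\max_{S'}\mu_1(A_{f_{S'}})$ is a convex $2\delta/\sqrt N$-Lipschitz function of the $y_e$. By (K2),
\begin{equation}\label{eq:conc}
\P\big(|\Lambda-\E'\Lambda|>uh/\sqrt d\ \big|\ \cB\big)\le Ce^{-cu^2}.
\end{equation}
It therefore suffices to bound $\E'\Lambda$ from below.

\emph{Step 1: a direction.} Since $\E[f_0f_S]\ge1-\delta^2$, Proposition \ref{prop:overlap} applies with $s=\delta^4$. Denote the projections by $P_0$ and $P_S$. By Markov's inequality, (K1) and (K4), the following hold on a $\cB$-measurable event of overwhelming probability.
\begin{itemize}
\item The conditional probability that $\Tr P_0P_S\ge c\Tr P_0>0$ fails is at most $N^{-10}$.
\item For all subsets $S'$, the matrix with entries $\one_{I_{S'}}(Z_{ij})-\pi_{S'}$ has norm at most $C\sqrt N$.
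\item The unit eigenvectors of $A_{f_0}$ satisfy $\|v\|_\infty\le N^{-2/5}$.
\end{itemize}
We work on this event. Averaging over an eigenbasis of the range of $P_0$, we find a $\cB$-measurable eigenvector $v$ with $\E'\|P_Sv\|^2\ge c$.

\emph{Step 2: the tilt and its cost.} Let $t\in(0,1)$ be a constant and $\tau=\sqrt{td}$. Let $Q_S$ have density
\[
\prod_{e=(i,j)}\big(1+\tau v_iv_js_{b(e)}y_e\big)
\]
with respect to the law of the noise given $\cB$. The product is over those $e$ for which $b(e)$ is defined. Let $Q$ be the average of $Q_S$ over $S$. The second and third items of Step 1 give
\[
t_b:=\tau^2\sum_{e:\,b(e)=b}v_i^2v_j^2\le td\big(B/d+CN^{-3/10}\big)\le Ct .
\]
Let $s'$ be an independent copy of $s$. The second moment of the density of $Q$ is at most
\[
\E_{s,s'}\exp\Big(\sum_bs_bs'_bt_b\Big)=\prod_b\cosh t_b\le e^{Ct^2d}.
\]
By \eqref{eq:conc} and the Cauchy--Schwarz inequality, $Q(\Lambda-\E'\Lambda>uh/\sqrt d)\le Ce^{Ct^2d-cu^2}$. Integrating over $u$,
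\begin{equation}\label{eq:cost}
\E_Q\Lambda\le\E'\Lambda+C(t+d^{-1/2})h .
\end{equation}

\emph{Step 3: the gain.} A sample from $Q_S$ can be produced from the original noise as follows. Independently for each $e$ with $b(e)=b$, and with probability $B\tau|v_iv_j|$, redraw $Z_e$ from the law on $I_b$ with relative density $1+\operatorname{sgn}(v_iv_j)s_b\varphi_b/B$. The mean of $A_{f_S}$ over this redrawing is
\[
A_{f_S}+\frac{\sqrt t\,h}{\sigma_S}\big(\pi_Svv^T+\mathcal E\big),\qquad
\mathcal E_{ij}=v_iv_j\big(\one_{I_S}(Z_{ij})-\pi_S\big)-B|v_iv_j|\varphi_S(Z_{ij}).
\]
By Step 1 and (K1), $\E'\|\mathcal E\|\le C\sqrt N\|v\|_\infty^2=o(1)$.

If $P_S\neq0$ and $\gamma\ge0$, then testing with a unit vector in the range of $P_S$ that is parallel to $P_Sv$ gives
\[
\mu_1(A_{f_S}+\gamma vv^T)\ge2-C_2\delta^4+\gamma\|P_Sv\|^2 .
\]
The event $P_S=0$ has conditional probability at most $N^{-10}$, and its contribution is negligible. Also, $\pi_S\ge1/(4B)$ except with probability $e^{-cd}$. Jensen's inequality now yields
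\[
\E_Q\Lambda\ge\E_S\E_{Q_S}\mu_1(A_{f_S})\ge2+\big(c\sqrt t-C_2c_0^3-o(1)\big)h .
\]
Together with \eqref{eq:cost}, this gives
\[
\E'\Lambda\ge2+\big(c\sqrt t-Ct-C_2c_0^3-o(1)\big)h .
\]
Choose first $t$ and then $c_0$ small. Since $h=c_0(d/N)^{2/3}$ and $d\ge N^\epsilon$, the proposition follows from \eqref{eq:conc}. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:rough}}

Use the smooth block system of Section \ref{sub:systems}, now with $d=N^2$ and $\delta=N^{-2\alpha}$. By \eqref{eq:bumps}, the standardization of $f_0+\delta\sum_bs_b\varphi_b$ lies in $\cF_\alpha$ for all signs $s_b$. Its value of $\vartheta$ is $\vartheta_{f_0}+O(\delta)$.

Let $\xi_e=Z_e+t_e$, and let $v$ be a top unit eigenvector of $M_{f_0}$. We test with $v$ and choose the best signs. By \eqref{eq:lin} and (K5),
\[
\Delta(\cF_\alpha)\ge\frac{\delta\,\Xi}{2\sqrt N}-C\delta-O_\prec(N^{-1/2}),\qquad\Xi:=\sum_b\Big|\sum_{i,j}v_iv_j\varphi_b(\xi_{ij})\Big| .
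\]
Since $\alpha<1/2$, it suffices to show that $\Xi\ge cN$ with overwhelming probability.

We first check that $\|v\|_1\ge\kappa\sqrt N$ for a small constant $\kappa$. Otherwise the set $\mathcal I=\{i:|v_i|>N^{-1/2}\}$ has at most $\kappa N$ elements, and $\sum_{i\notin\mathcal I}v_i^2\le\kappa$. By (K1) and a union bound, every principal submatrix of $M_{f_0}-\E M_{f_0}$ of this size has norm at most $C\sqrt{\kappa\log(1/\kappa)}$. The submatrix of $\E M_{f_0}$ has norm at most $C\sum_{i\in\mathcal I}x_i^2\le C\sqrt\kappa$. As $\|M_{f_0}\|\le C$, we would get $\mu_1(M_{f_0})<1$, a contradiction.

Now condition on the set of $e$ with $\xi_e\in[0,1]$ and on the values of all other $\xi_e$. This determines $M_{f_0}$ and $v$. The remaining variables are independent, with densities comparable to $1$ on $[0,1]$. Whatever its value, each of them is alone in its interval with probability at least $(1-CN^{-2})^{N^2}\ge c$. Hence the conditional mean of $\Xi$ is at least
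\[
c\sum_{i,j}|v_iv_j|\one(\xi_{ij}\in[0,1])\ge c'\|v\|_1^2-C\sqrt N\ge c''N ,
\]
where we applied (K1) to the centered matrix of indicators. Changing one $\xi_{ij}$ changes $\Xi$ by at most $C|v_iv_j|$. By the bounded differences inequality, $\Xi$ is within $O_\prec(1)$ of its conditional mean. \qed

\section{Reduction of Theorem \ref{thm:smooth} to Pure Noise}\label{app:transfer}

We follow the second moment method of \cite{perry}. Suppose that $\lambda>0$ in Assumption \ref{as:sub}, and let $t=\sqrt{\lambda/N}$. The likelihood ratio of $M$ with respect to pure noise has second moment
\[
\E\prod_{i\le j}\chi(ts_is_j,ts_i's_j'),
\]
where $s,s'$ are independent Rademacher vectors. The function $\log\chi$ is symmetric and vanishes on the axes. So, for a constant $\kappa$ and $|u|=|u'|=t$,
\[
\log\chi(u,u')=F_puu'+\kappa uu'(u+u')+O(t^4).
\]
The logarithm of the product is therefore at most
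\[
\frac{\lambda F_p}{2N}\langle s,s'\rangle^2+CN^{-3/2}\Big(\big(\textstyle\sum_is_i\big)^2+\big(\sum_is'_i\big)^2\Big)+C .
\]
A sum $X$ of $N$ independent signs satisfies $\E e^{\beta X^2/(2N)}\le(1-\beta)^{-1/2}$ for $0\le\beta<1$. Since $\lambda F_p<1$, H\"older's inequality shows that the second moment is bounded. By the Cauchy--Schwarz inequality, any property of $M$ that holds with overwhelming probability for pure noise also does so in the spiked model. This applies to the bounds on $\sup_f\mu_1(M_f)$ in Theorem \ref{thm:smooth}. \qed

\begin{thebibliography}{99}

\bibitem{bbp} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.

\bibitem{baocip} Z.~Bao and G.~Cipolloni. Numerical radius of non-Hermitian random matrices. arXiv:2510.02667, 2025.

\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

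\bibitem{blz} C.~Bordenave, G.~Lugosi, and N.~Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. \emph{Probab. Theory Related Fields}, 177, 2020.

\bibitem{chanlee} T.-K. Chan and J.~O. Lee. Linear spectral statistics for entrywise-transformed spiked Wigner matrices under shifted $L^4$ profile admissibility. arXiv:2608.07820, 2026.

\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem{cehk} G.~Cipolloni, L.~Erd\H{o}s, J.~Henheik, and O.~Kolupaiev. Eigenvector decorrelation for random matrices. arXiv:2410.10718, 2024.

\bibitem{cdg} N.~A. Cook, R.~Ducatez, and A.~Guionnet. Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823, 2023.

\bibitem{erdosxu} L.~Erd\H{o}s and Y.~Xu. Small deviation estimates for the largest eigenvalue of Wigner matrices. arXiv:2112.12093, 2021.

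\bibitem{eyy} L.~Erd\H{o}s, H.-T. Yau, and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229, 2012.

\bibitem{fs} O.~N. Feldheim and S.~Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.}, 20, 2010.

\bibitem{feldman} M.~J. Feldman. Spectral properties of elementwise-transformed spiked matrices. \emph{SIAM J. Math. Data Sci.}, 7, 2025.

\bibitem{fm} G.~Franguridi and H.~R. Moon. A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. arXiv:1905.01096, 2019.

\bibitem{gh} A.~Guionnet and J.~Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.}, 48, 2020.

\bibitem{gkkmz} A.~Guionnet, J.~Ko, F.~Krzakala, P.~Mergny, and L.~Zdeborov\'a. Spectral phase transitions in non-linear Wigner spiked models. arXiv:2310.14055, 2023.

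\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{ky} A.~Knowles and J.~Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.}, 66, 2013.

\bibitem{kosters} H.~K\"osters. On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix. \emph{Electron. Commun. Probab.}, 13, 2008. arXiv:0803.0932.

\bibitem{kruskal} J.~B. Kruskal and R.~N. Shepard. A nonmetric variety of linear factor analysis. \emph{Psychometrika}, 39, 1974.

\bibitem{leelee} A.~Lee and J.~O. Lee. Fluctuations of the largest eigenvalues of transformed spiked Wigner matrices. arXiv:2502.04720, 2025.

\bibitem{lkz} T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel. In \emph{53rd Annual Allerton Conference}, 2015.

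\bibitem{liaocape} J.~Z. Liao and J.~Cape. Testing for latent structure via the Wilcoxon--Wigner random matrix of normalized rank statistics. arXiv:2512.18924, 2025.

\bibitem{lmpv} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

\bibitem{perry} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.}, 46, 2018.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{schechtman} G.~Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 200, 2006.

\bibitem{talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.

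\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
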